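# The Limit of One-Evaluation Acceleration for High-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Huang, Efimov, Wei, Chi and Chen (2024) accelerated the DDPM sampler without adding score evaluations, by injecting half of the noise before the score is evaluated. Their analysis bounds the KL divergence between the true and sampled trajectories by $\widetilde O(d^6/T^2)$, where $d$ is the dimension and $T$ the number of steps. We show that their sampler is minimax optimal for this divergence in high dimension, up to logarithmic factors.

Every Markov sampler that evaluates the current score once per step has worst-case trajectory divergence $\Omega(d/T^2)$ whenever $d\gtrsim T\log^2T$. The sampler may be randomized and nonlinear, its scores are exact, and the hard targets are smooth and strongly log-concave. When $d\gtrsim T^2\log^2T$, the bound holds even if the sampler also chooses the noise level of each evaluation. We complement this with an $\widetilde O(d/T^2)$ guarantee for the sampler of Li et al. on log-concave targets.

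## 1 Introduction

### 1.1 Score-based diffusion models

A diffusion model (Ho et al., 2020; Song et al., 2021) turns data into noise along a Markov chain $X_0\to X_1\to\cdots\to X_T$ in $\mathbb R^d$. A stochastic sampler builds a chain $Y_T\to\cdots\to Y_1$ whose transitions imitate the laws of $X_{t-1}$ given $X_t$. It accesses the data only through the scores $\nabla\log p_{X_t}$, and evaluating them is its main cost. DDPM makes one evaluation per step.

### 1.2 Non-asymptotic convergence theory and acceleration

The known guarantees concern two kinds of accuracy.

- *Accuracy of the transitions.* The classical analysis of DDPM bounds the KL divergence between entire trajectories by $\widetilde O(d/T)$ (Benton et al., 2024). Li et al. (2024) improved the dependence on $T$ while keeping one evaluation per step. Their Theorem 2 is stated for the final sample, and is proved by bounding the trajectory divergence by $\widetilde O(d^6/T^2)$.
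- *Accuracy of the final sample.* DDPM itself was later shown to converge at rate $1/T$ in total variation, and $1/T^2$ in KL divergence, at the last step (Li and Yan, 2024; Jain and Zhang, 2025; Jiao, Zhou and Li, 2025).

What distinguishes the accelerated sampler is therefore the accuracy of its transitions. Its update is a simple linear rule, whereas a general sampler could randomize its query and process the answer in any way. This leads to the following question:

> *With one score evaluation per step, can any Markov sampler follow the reverse chain more accurately?*

### 1.3 Our contributions

In high dimension, the answer is negative up to logarithmic factors.

- **A lower bound for all one-evaluation samplers.** The worst-case trajectory divergence is $\Omega(d/T^2)$ when $d\gtrsim T\log^2T$. When $d\gtrsim T^2\log^2T$, access to all noise levels does not help (Theorem 1).
- **A matching upper bound.** On log-concave targets, the sampler of Li et al. attains $\widetilde O(d/T^2)$ (Theorem 2).
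- **The final sample.** For that sampler, the rate $d/T^2$ is also tight at the last step (Proposition 1).

### 1.4 Other related works

**Accelerated samplers.** The closest later work is Wu, Chen and Wei (2024). Their stochastic Runge–Kutta sampler also makes one evaluation per step, and needs $\widetilde O(d^{3/2}/\varepsilon)$ steps for KL error $\varepsilon^2$ on bounded data. Theorem 1 covers their sampler. The faster rates of Li and Cai (2024), Jain and Yin (2027) and Chen et al. (2026a) use several evaluations per step.

**Lower bounds.** Chen et al. (2023) and Jiao, Zhou and Li (2025) prove lower bounds for DDPM on Gaussian targets. These apply to specific update rules. Xun and Price (2026) and Chen et al. (2026b) show that arbitrary samplers need about $\sqrt d$ queries. Their arguments use adversarial score errors and random codebooks, and concern the final sample. We are not aware of an earlier lower bound that matches an accelerated sampler in both $d$ and $T$ against arbitrary update rules.

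**Techniques.** Hiding non-Gaussian structure in random directions is familiar from statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). Random rotations are a standard way to limit the power of nonlinear algorithms; see Chewi et al. (2023) for sampling. Our upper bound uses stochastic localization (Eldan, 2013) to couple a law with a Gaussian, as in Eldan, Mikulincer and Zhai (2020).

### 1.5 Notation

We write $\phi$ for the standard Gaussian density in any dimension, and $\phi_\varsigma$ for the density of $\mathcal N(0,\varsigma^2)$. The average of a periodic function over $a\in[0,2\pi]$ is $\langle\cdot\rangle$. The symbols $c,C,\lesssim,O(\cdot)$ refer to constants independent of $d$ and $T$.

## 2 Problem settings

### 2.1 Model and sampling process

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ and $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}W_t$. Here $\alpha_t=1-\beta_t\in(0,1)$, and the $W_t$ are independent standard Gaussian vectors. Put $\overline\alpha_t=\prod_{k\le t}\alpha_k$. Let $q_t$ be the density of $X_t$, and let $s_t^\star=\nabla\log q_t$.

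The *score at level* $\rho\in(0,1]$ is the score of $\rho X_0+\sqrt{1-\rho^2}\,W$. Thus $s_t^\star$ is the score at level $\sqrt{\overline\alpha_t}$.

**Definition 1.** A *one-call sampler* starts from $Y_T\sim\mathcal N(0,I_d)$ and performs the following for $t=T,\dots,2$.

1. Using $Y_t$ and fresh randomness, it chooses a point and a level.
2. It receives the exact score at that point and level.
3. It outputs $Y_{t-1}$, an arbitrary measurable function of $Y_t$, the randomness and the answer.

These rules may depend on $t$, $d$ and the schedule, but not on the target. The sampler is *synchronous* if step $t$ always queries $s_t^\star$.

DDPM is a synchronous one-call sampler. So are the sampler of Wu et al. and the accelerated sampler of Li et al., which is

$$
Y_t^+=Y_t+\sqrt{\tfrac{\beta_t}2}Z_t,\qquad
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t^++\beta_ts_t(Y_t^+)+\sqrt{\tfrac{\beta_t}2}Z_t^+\Big).\tag{1}
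$$

Here $Z_t,Z_t^+$ are independent standard Gaussian vectors, and $s_t=s_t^\star$ unless stated otherwise.

**Trajectory divergence.** We measure error by

$$
\mathsf{KL}_{\mathsf{traj}}:=\mathsf{KL}\big(p_{X_1,\dots,X_T}\,\|\,p_{Y_1,\dots,Y_T}\big)
=\mathsf{KL}(q_T\|\phi)+\sum_{t=2}^T\mathbb E_{x\sim q_t}\mathsf{KL}\big(P_t(\cdot|x)\,\|\,Q_t(\cdot|x)\big),\tag{2}
$$

where $P_t$ is the true reverse kernel and $Q_t$ is the sampler's kernel. This is the quantity bounded in the proof of Theorem 2 of Li et al.

### 2.2 Assumptions

Our lower bound uses only well-conditioned targets.

**Assumption 1.** The target belongs to the class $\mathcal P_d$ of densities $p$ satisfying $\frac12I\preceq-\nabla^2\log p\preceq2I$ and $\mathbb E_p\|X\|^2\le8d$.

It requires little of the schedule.

**Assumption 2.** We have $\overline\alpha_1-\overline\alpha_T\ge\frac12$, and $\beta_t\le T^{-1/2}$ for $t\ge2$.

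Li et al. use the schedule

$$
\beta_1=T^{-c_0},\qquad \beta_t=\frac{c_1\log T}T\min\Big\{\beta_1\Big(1+\frac{c_1\log T}T\Big)^t,1\Big\}\quad(t\ge2),\tag{3}
$$

with $c_1$ large relative to $c_0$. By their Lemma 2, for large $T$ it obeys $\beta_t/(1-\overline\alpha_t)\lesssim(\log T)/T$ for $t\ge2$, and $\overline\alpha_T\le T^{-1000}$. It satisfies Assumption 2.

## 3 Main theory

### 3.1 A lower bound for all one-call samplers

**Theorem 1.** There are universal constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$, let Assumption 2 hold, and consider either

- (a) a synchronous one-call sampler, with $d\ge CT\log^2T$; or
- (b) an arbitrary one-call sampler, with $d\ge CT^2\log^2T$.

Then some target in $\mathcal P_d$ satisfies
$$\mathsf{KL}_{\mathsf{traj}}\ge c\,\frac d{T^2}.$$

**Interpretation.** The following informal picture guides the proof. The true kernel has a covariance correction of order $\beta_t^2\nabla s_t^\star$. To capture it, the sampler must displace its query by about $\sqrt{\beta_t}$ per coordinate. This displacement blurs the score and biases the mean of the transition. The bias is quadratic in the displacement, so randomizing the displacement does not cancel it.

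A nonlinear rule could still try to remove the bias by exploiting correlations in the answer. We hide the non-Gaussian directions behind an unknown mean, which reduces these correlations to about $d^{-1/2}$. For a synchronous sampler, this is too small once $d\gg1/\beta_t$.

### 3.2 Optimality of the accelerated sampler

**Theorem 2.** Let $p_{\mathsf{data}}$ be log-concave, and suppose that $h_t:=\beta_t/(1-\overline\alpha_t)\le\frac14$ for $t\ge2$. Then sampler (1), run with any score estimates $s_t$, satisfies

$$
\mathsf{KL}_{\mathsf{traj}}\le\mathsf{KL}(q_T\|\phi)+C\sum_{t=2}^T\big(d\,h_t^3+\beta_t\varepsilon_t^2\big),
$$

where $\varepsilon_t^2=\mathbb E\|(s_t-s_t^\star)(X_t+\sqrt{\beta_t/2}\,Z_t)\|^2$ is the score error at the query point.

Convexity of KL divergence gives $\mathsf{KL}(q_T\|\phi)\lesssim\overline\alpha_T(d+\mathbb E\|X_0\|^2)$ when $\overline\alpha_T\le\frac12$. The two theorems therefore have the following consequences.

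- *Minimax rate.* Under schedule (3), in either regime of Theorem 1,
$$\frac d{T^2}\ \lesssim\ \inf_{\text{samplers}}\ \sup_{\mathcal P_d}\ \mathsf{KL}_{\mathsf{traj}}\ \lesssim\ \frac{d\log^3T}{T^2},$$
and sampler (1) attains the upper bound.
- *Iteration complexity.* Let $C\log^2d/\sqrt d\le\varepsilon\le1$, and consider schedules covered by Theorem 1. A synchronous one-call sampler needs $T\gtrsim\sqrt d/\varepsilon$ to guarantee $\mathsf{KL}_{\mathsf{traj}}\le\varepsilon^2$ on $\mathcal P_d$. Sampler (1) needs only $\widetilde O(\sqrt d/\varepsilon)$ steps.

For sampler (1), passing from the trajectory to the final sample does not improve the rate.

**Proposition 1.** Use schedule (3) with $T$ sufficiently large. For every $d\ge1$, there is a product target in $\mathcal P_d$ on which sampler (1), with exact scores, has
$$\mathsf{KL}(q_1\|p_{Y_1})\gtrsim \frac{d\log^2T}{T^2}.$$

## 4 Discussion

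We have determined, up to logarithmic factors, how accurately a one-call sampler can follow the reverse chain for well-conditioned targets in high dimension. Splitting the noise in half already achieves this accuracy.

Several cases remain outside our results.

- Theorem 1 concerns trajectories of Markov samplers. It does not bound the final-sample error of arbitrary samplers, and it does not cover the reuse of earlier evaluations.
- It does not treat $T\gg d$, or arbitrary noise levels when $\sqrt d\ll T\ll d$.
- The hard targets have Gaussian tails, rather than the bounded support assumed by Li et al.
- Without log-concavity, the optimal dependence on $d$ may be larger.

## A Preliminaries

**Divergences.** For a function $U$ bounded between positive constants, the Donsker–Varadhan inequality states that
$$\mathsf{KL}(P\|Q)\ge\mathbb E_P\log U-\log\mathbb E_QU.\tag{4}$$
Joint convexity of KL divergence gives
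$$\mathsf{KL}\big(P*\mathcal N(0,\tfrac h2I)\,\|\,Q*\mathcal N(0,\tfrac h2I)\big)\le W_2^2(P,Q)/h.\tag{5}$$

**Tweedie's formulas.** The kernel $P_t(\cdot|x)$ has mean $(x+\beta_ts_t^\star(x))/\sqrt{\alpha_t}$ and covariance $\frac{\beta_t}{\alpha_t}(I+\beta_t\nabla s_t^\star(x))$. Its cumulant of order $j\ge3$ is $(\beta_t/\sqrt{\alpha_t})^j\nabla^j\log q_t(x)$.

**Spherical marginals.** Let $v$ be uniform on the unit sphere of $\mathbb R^k$, with $k$ large. Any three orthonormal coordinates $p$ of $\sqrt k\,v$ have density
$$\frac{1+O(1/k)}{(2\pi)^{3/2}}\Big(1-\frac{\|p\|^2}k\Big)_+^{(k-5)/2}=\phi(p)+O(k^{-1})e^{-\|p\|^2/4}.\tag{6}$$
To check the equality, expand the logarithm when $\|p\|^2\le\sqrt k$. Otherwise both densities are $O(e^{-\|p\|^2/3})$.

**Lemma 1.** Let $V\in\mathbb R^d$ be $1$-strongly log-concave, with covariance $\Sigma$ and third central moment tensor $\mathsf T$. Then $\Sigma\preceq I$, and $\|\mathsf Tu\|_{\mathrm F}\le2\|u\|$ for all $u$. Consequently $\|\mathsf T\|_{\mathrm F}\le2\sqrt d$, and the vector $(\sum_j\mathsf T_{ijj})_i$ has norm at most $2\sqrt d$.

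*Proof.* The Brascamp–Lieb inequality gives $\mathrm{Var}f(V)\le\mathbb E\|\nabla f(V)\|^2$. Linear $f$ yields $\Sigma\preceq I$. Let $\widetilde V=V-\mathbb EV$. For symmetric $B$,
$$\mathrm{tr}\big((\mathsf Tu)B\big)=\mathrm{Cov}(u\cdot V,\widetilde V^\top B\widetilde V)\le\|u\|\big(4\mathbb E\|B\widetilde V\|^2\big)^{1/2}\le2\|u\|\|B\|_{\mathrm F}.\qquad\square$$

## B Analysis for the lower bound (proof of Theorem 1)

### B.1 Main steps of the proof

**Preparation.** Set
$$\ell=\log T,\qquad n=\begin{cases}\lceil C_0T\ell^2\rceil&\text{in case (a)},\\ \lceil C_0T^2\ell^2\rceil&\text{in case (b)},\end{cases}\qquad\varpi=\frac\ell{\sqrt n},\qquad\lambda=\lambda_0T^{-3/2}.$$

We choose universal constants in this order: small $\delta\le\frac1{10}$, small $\kappa\le1$, large $C_0$, small $\lambda_0$, and large $T_0$. Before Step 5, implied constants do not depend on $C_0$ or $\lambda_0$. A quantity is *negligible*, written $\mathsf{negl}$, if it decays faster than every power of $T$.

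**Step 1: constructing a random target.** Split the coordinates into $N=\lfloor d/2n\rfloor\ge d/4n$ blocks of size $2n$. Any remaining coordinates are standard Gaussian. Independently in each block, draw

- a mean $M\sim\mathcal N(0,I_{2n})$;
- a uniformly random orthonormal family $v_1,\dots,v_n\in\mathbb R^{2n}$;
- phases $\theta_1,\dots,\theta_n$, i.i.d. with density $Z(\theta)/2\pi$, where $Z(\theta)=1+\delta e^{-1/2}\cos\theta$.

The target is the product over blocks of
$$\phi(x-M)\prod_{j=1}^n\frac{1+\delta\cos(v_j\cdot(x-M)+\theta_j)}{Z(\theta_j)}.$$

The Hessian condition in Assumption 1 holds because $|(\log(1+\delta\cos))''|\le\delta/(1-\delta)$. In a basis containing the $v_j$, each coordinate of $X_0-M$ has density at most $2\phi$. Hence the target lies in $\mathcal P_d$ whenever $\sum_{\text{blocks}}\|M\|^2\le2d$. This condition fails with probability at most $e^{-cd}$.

Gaussian integration shows that the density of a block at level $\rho$ is
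$$\phi(x-\rho M)\prod_j\frac{1+\delta e^{-(1-\rho^2)/2}\cos\big(\rho\,v_j\cdot(x-\rho M)+\theta_j\big)}{Z(\theta_j)}.\tag{7}$$

**Step 2: describing one transition.** Fix a step $t\ge2$ with
$$\eta^2:=\overline\alpha_{t-1}-\overline\alpha_t\ge\frac1{4T}.\tag{8}$$
Note that $\eta^2=\overline\alpha_t\beta_t/\alpha_t\le T^{-1/2}$. Put $\rho=\sqrt{\overline\alpha_t}$ and $\delta_t=\delta e^{-(1-\rho^2)/2}$. For $|\vartheta|\le1$, define
$$A(a)=1+\delta_t\cos a,\qquad F_\vartheta(a)=\frac{\mathrm d}{\mathrm da}\log\big(1+\delta_te^{\vartheta/2}\cos a\big),\qquad F=F_0.$$
Both $|F_\vartheta|$ and $|F'_\vartheta|$ are at most $\frac14$.

Draw the target, draw $X_t$ from it, and condition on $X_t=x$. In one block, set
$$m=M-\frac{\rho x}{1+\rho^2},\qquad a_j=\rho\,v_j\cdot(x-\rho M)+\theta_j\pmod{2\pi}.$$
Multiplying (7) by the prior cancels the factors $Z(\theta_j)$. Thus, conditionally on $x$, the following are independent:

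- $m\sim\mathcal N(0,\varsigma^2I)$, where $\varsigma^2=1/(1+\rho^2)\in[\frac12,1]$;
- the family $(v_j)$, which is still uniform;
- the phases $a_j$, each with density $A/2\pi$.

Different blocks remain independent.

For a proposed next state $x^+$, define the residual
$$R=\beta_t^{-1/2}\Big(x^+-\frac{x+\beta_ts_t^\star(x)}{\sqrt{\alpha_t}}\Big).$$
Write $R_j=v_j\cdot R$ and $m_j=v_j\cdot m$. The subscript $\perp$ denotes projection onto the orthogonal complement of all the $v_j$ in the block.

*Under the true kernel.* By (7) and Bayes' rule, given the target, the variables $R_1,\dots,R_n,R_\perp$ are independent and $R_\perp$ is standard Gaussian. Each $R_j$ is obtained by centering a variable with density at most $2\phi$. Tweedie's formulas give
$$\mathbb ER_j=0,\qquad\mathbb ER_j^2=1+\eta^2F'(a_j).\tag{9}$$

*Under the sampler.* Fix its randomness, so that its query point $x'$ and level $\rho'$ are fixed. Put
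$$\vartheta=\rho'^2-\rho^2,\qquad y=\rho'x'-\rho x-\frac{\vartheta\rho x}{1+\rho^2}.$$
In case (a), $\vartheta=0$. By (7), the answer is a known invertible affine function of
$$g=m+\sum_jv_jF_\vartheta(a_j+v_j\cdot y-\vartheta m_j).$$
Also $s_t^\star(x)=-x+\rho M+\rho\sum_jv_jF(a_j)$. Eliminating $M$ gives
$$R=z+\eta\sum_jv_jD_j,\qquad D_j=F_\vartheta(a_j+v_j\cdot y-\vartheta m_j)-F(a_j),\tag{10}$$
where $z$ is determined by $x$, the answer and the sampler's output. We allow $z$ to be an arbitrary function of the answers in all blocks.

**Step 3: constructing a test.** Let $H$ be the density of $\mathcal N(0,\frac14)$. For a real parameter $\tau$, define
$$\Phi(r,\vartheta)=\mathbb E_{p\sim\mathcal N(0,1)}\int H(s)\Big\langle(\sin a+\tau s\cos a)\Big[F_\vartheta\big(a+rp-\vartheta(s-F(a))\big)-F(a)\Big]\Big\rangle\,\mathrm ds.$$
This measures the bias caused by a query displacement of size $r$ and a level shift $\vartheta$.

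**Lemma 2.** Let $\nu=\min\{|r|,1\}+|\vartheta|$. There is a $\tau\in[1,3]$, depending only on $\delta_t$, such that $\Phi(r,\vartheta)\ge c\nu^2$ for all $r$ and all $|\vartheta|\le1$. When $\vartheta=0$, the same bound holds with $\tau=0$.

Take $\tau=0$ in case (a), and the value from Lemma 2 in case (b). With $S_j=m_j+F(a_j)$, set
$$\psi_j=\frac{H(S_j)}{\phi_\varsigma(m_j)A(a_j)}\Big\{(\sin a_j+\tau S_j\cos a_j)R_j+\kappa\eta\cos a_j\,\big(R_j^2-1-\eta^2F'(a_j)\big)\Big\}.$$
The first term tests the mean and the second tests the variance. Since $1/\phi_\varsigma(m)\lesssim e^{m^2}$ and $H(s)\lesssim e^{-2s^2}$, we have $|\psi_j|\lesssim1+R_j^2$.

Let $\overline\psi_j=\psi_j\mathbb 1\{|R_j|\le\ell\}$ and $\Psi=\sum_j\overline\psi_j$. Define
$$L=\max\Big\{|\lambda\Psi|,\ \frac{\|R_\perp\|^2}{2n},\ \frac{|R_\perp\cdot m_\perp|}{\ell\sqrt n}\Big\},\qquad w=\min\{1,(2-L)_+\},$$
$$U=1-\tfrac18\big(\lambda\Psi w+1-w\big).$$
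Since $w=0$ whenever $|\lambda\Psi|\ge2$, we have $U\in[\frac58,\frac54]$. The test $U$ depends on the target and on $(x,x^+)$, but not on the query.

**Step 4: evaluating the test.** First consider the true kernel. By (9), given the target, the $\overline\psi_j$ are independent, with negligible means and bounded second moments. They are bounded by $C\ell^2$.

Since $\lambda^2n\ell^4\le T^{-1/2}$ for large $T$, Hoeffding's inequality shows that $\mathbb P(|\lambda\Psi|>1)$ is negligible. Gaussian tail bounds treat the other two terms in $L$. So $w=1$ outside an event of negligible probability. The inequality $\log(1-u)\ge-u-u^2$ for $|u|\le\frac12$ now gives
$$\mathbb E_P\log U\ge-C\lambda^2n-\mathsf{negl},\tag{11}$$
where the expectation includes the target given $x$.

Under the sampler we have the following bound, which is the heart of the proof.

**Lemma 3.** Let $\gamma=c_\star\eta^2/\sqrt T$ for a suitable constant $c_\star>0$. Fix $(y,\vartheta)$, with $\vartheta=0$ in case (a), and let $R$ be given by (10). There is a function $\overline U(g)$ such that $\mathbb E[U\mid g]\le\overline U(g)$ for every $z$, and
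$$\mathbb E\,\overline U(g)\le1-\lambda n\gamma/8+\mathsf{negl}.$$

**Step 5: putting the pieces together.** Let $U_b$ be the test in block $b$. Given $x$ and the sampler's randomness, the answers $g_b$ are independent. Given all the answers, $z$ is fixed and the parameters of different blocks are independent. Hence
$$\mathbb E_Q\prod_bU_b\le\prod_b\mathbb E\,\overline U_b(g_b)\le(1-\lambda n\gamma/8+\mathsf{negl})^N.$$

Apply (4) to $\prod_bU_b$ for each target and each $x$. Then average, using Jensen's inequality and (11). The expected $t$-th term of (2) is at least
$$N\big(\lambda n\gamma/8-C\lambda^2n-\mathsf{negl}\big)\gtrsim\frac d{T^2}\,(\overline\alpha_{t-1}-\overline\alpha_t).$$
Here we used $\lambda\le4\lambda_0\eta^2/\sqrt T$, which follows from (8), and took $\lambda_0$ small.

By Assumption 2, the increments $\overline\alpha_{t-1}-\overline\alpha_t$ satisfying (8) sum to at least $\frac14$. Therefore the lower bound on (2) supplied by these tests has expectation at least $cd/T^2$.

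For each target, this lower bound is at most $CTd$, because $U_b\in[\frac58,\frac54]$. Targets outside $\mathcal P_d$ thus contribute at most $CTde^{-cd}=o(d/T^2)$ to its expectation. Some target in $\mathcal P_d$ satisfies the theorem. $\square$

### B.2 Proof of Lemma 2

We have $F_\vartheta(a)=-\delta_te^{\vartheta/2}\sin a+O(\delta^2)$, and the same expansion holds after two derivatives in $(a,\vartheta)$. Also
$$\int H(s)\cos(\vartheta s)\,\mathrm ds=e^{-\vartheta^2/8},\qquad\int H(s)\,s\sin(\vartheta s)\,\mathrm ds=\tfrac\vartheta4e^{-\vartheta^2/8}.$$
Substitution yields, uniformly for $|\tau|\le3$,
$$\Phi(r,\vartheta)=\frac{\delta_t}2\Big[1-e^{-r^2/2-\vartheta^2/8}\,e^{\vartheta/2}\Big(1-\frac{\tau\vartheta}4\Big)\Big]+O(\delta^2).\tag{12}$$
The remainder is bounded in $C^2(\mathbb R\times[-1,1])$ by an absolute constant times $\delta^2$. Moreover, $\Phi(0,0)=0$ and $\Phi$ is even in $r$.

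The derivative $\partial_\vartheta\Phi(0,0)=\delta_t(\tau-2)/8+O(\delta^2)$ is affine in $\tau$, so it vanishes at some $\tau=2+O(\delta)$. Fix this $\tau$, and subtract from $\Phi$ the main term of (12) evaluated at $\tau=2$. The difference is $O(\delta^2)$ in $C^2$, and it vanishes at the origin together with its gradient. It is therefore $O(\delta^2\nu^2)$.

Since $0\le e^{\vartheta/2}(1-\vartheta/2)\le1$, the main term is at least an absolute constant times $\delta\nu^2$. Taking $\delta$ small proves the first claim. For $\vartheta=\tau=0$, apply the same argument in the variable $r$ alone. $\square$

### B.3 Proof of Lemma 3

**Step 1: reducing to one direction.** Write
$$1-U=\frac\lambda8\sum_j\Theta_j,\qquad\Theta_j=\overline\psi_jw+\frac{1-w}{\lambda n}\ \ge-C\ell^2.$$

Fix $j$. Let $\mathcal F$ be generated by $g$ and $(v_i,a_i)_{i\ne j}$. Let $E$ be the orthogonal complement of $(v_i)_{i\ne j}$, which has dimension $k=n+1$.

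The map $m_i\mapsto v_i\cdot g$ has derivative $1-\vartheta F_\vartheta'\ge\frac34$, so it is invertible. Thus $m_i$, $R_i$ and $\psi_i$ are $\mathcal F$-measurable for $i\ne j$.

From now on, $g,y,z$ denote their projections onto $E$. Consider the event
$$\mathcal T_j=\big\{|g\cdot y|\le\ell\|y\|,\ \ \big|\|g\|^2-\varsigma^2k\big|\le\ell\sqrt k\big\}\in\mathcal F.$$
Given $(v_i)$, the vector $g$ is an $\mathcal N(0,\varsigma^2I_E)$ vector plus a bounded multiple of $v_j$. Hence $\mathbb P(\mathcal T_j^c)$ is negligible.

We will prove that
$$\mathbb E[\Theta_j\mid\mathcal F]\ge\gamma\quad\text{on }\mathcal T_j,\text{ for every }z.\tag{13}$$
The lemma then follows by taking
$$\overline U=1-\frac\lambda8\sum_j\big(\gamma-C\ell^2\,\mathbb P(\mathcal T_j^c\mid\text{the answer})\big).$$
For the rest of the proof, assume $\mathcal T_j$ and drop the index $j$.

**Step 2: computing the posterior.** Put
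$$\xi=v\cdot y,\qquad\zeta=v\cdot g,\qquad\chi=v\cdot z.$$
The equation $\zeta=m+F_\vartheta(a+\xi-\vartheta m)$ determines the scalar $m=m_j$. It therefore determines $s=m+F(a)$ and $D=\zeta-s$ as functions of $(a,\xi,\zeta)$. We have $R_j=\chi+\eta D$ and $|D|\le1$. Let $J=\partial s/\partial\zeta=1+O(|\vartheta|)$.

Let $\sigma$ be the uniform law on the unit sphere of $E$. Given $(v,a)$, the density of $g$ is the $\mathcal N(0,\varsigma^2I_E)$ density multiplied by $J\phi_\varsigma(m)/\phi_\varsigma(\zeta)$. The coordinates of the answer outside $E$ carry no further information about $(v,a)$. So the law of $(v,a)$ given $\mathcal F$ is
$$\frac1{\mathcal Z}\,\frac{J\,\phi_\varsigma(m)A(a)}{\phi_\varsigma(\zeta)}\ \sigma(\mathrm dv)\,\frac{\mathrm da}{2\pi}.\tag{14}$$

The middle fraction lies between $e^{-C(1+|\zeta|)}$ and $e^{C(1+|\zeta|)}$. On $\mathcal T_j$, the variable $\zeta$ is sub-Gaussian under $\sigma$ with a bounded constant. Hence $\mathcal Z\asymp1$. By Cauchy–Schwarz, $\sqrt k\,v\cdot e$ is also sub-Gaussian under (14), uniformly over unit vectors $e$.

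**Step 3: disposing of atypical outputs.** By (10),
$$\|R_\perp\|^2=\|z\|^2-\chi^2,\qquad R_\perp\cdot m_\perp=z\cdot g-\chi\zeta.\tag{15}$$

If $\|z\|^2>5n$, the first identity and the posterior tail bound give $w=0$ outside an event of negligible probability. If $\|z\|^2\le5n$ but $|z\cdot g|>3\ell\sqrt n$, the second identity gives the same conclusion. In both situations, $\mathbb E[\Theta\mid\mathcal F]\ge1/(2\lambda n)$.

Our parameter choices, together with $\gamma\lesssim1/T$, imply in both cases (a) and (b) that
$$\lambda n\,(\gamma+\varpi+\lambda)\to0\quad\text{as }T\to\infty.\tag{16}$$
So (13) holds in these situations, and we may assume that
$$\|z\|^2\le5n,\qquad|z\cdot g|\le3\ell\sqrt n.\tag{17}$$

**Step 4: integrating out the phase.** Choose orthonormal vectors $e_1,e_2,e_3$ in $E$ such that
$$y=\sqrt k\,re_1,\qquad g=\sqrt k\,(r_1e_1+r_2e_2),\qquad z=\sqrt k\,(b_1e_1+b_2e_2+b_3e_3),$$
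with $r,r_2\ge0$. If $y=0$, take $e_1\perp g$. Then $\mathcal T_j$ and (17) give
$$r_1=O(\varpi),\qquad r_2=\varsigma+O(\varpi),\qquad b_1,b_3=O(1),\qquad b_2=O(\varpi).\tag{18}$$
The last bound uses $z\cdot g=k(b_1r_1+b_2r_2)$.

Put $p_i=\sqrt k\,v\cdot e_i$, so that $\xi=rp_1$ and $\zeta=r_1p_1+r_2p_2$. Let $\nu=\min\{r,1\}+|\vartheta|$. We write $O_*(\cdot)$ for a bound that holds up to a fixed polynomial in $|p_1|,|p_3|,|\zeta|$.

Let $w'$ be $w$ with $\overline\psi_j$ removed from $\Psi$. Let $w_0$ be $w'$ with $\chi^2$ and $\chi\zeta$ also removed from (15). Then $w'$ does not depend on $a$, the weight $w_0$ is $\mathcal F$-measurable, and
$$|w-w'|\le\lambda|\psi|,\qquad w'-w_0=O_*(\varpi).\tag{19}$$

Under (17), the posterior second moment of $\psi$ is bounded, and truncating $\psi$ has a negligible effect. By (14) and the definition of $\psi$,
$$\mathbb E[\overline\psi w\mid\mathcal F]=\frac1{\mathcal Z}\int\frac{w'\,K(\xi,\zeta,\chi)}{\phi_\varsigma(\zeta)}\,\sigma(\mathrm dv)+O(\lambda),\tag{20}$$
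where
$$K=\Big\langle JH(s)\Big\{(\sin a+\tau s\cos a)(\chi+\eta D)+\kappa\eta\cos a\,\big((\chi+\eta D)^2-1-\eta^2F'(a)\big)\Big\}\Big\rangle.$$

This is a quadratic polynomial in $\chi$. We claim that its coefficients are $O_*(\Gamma e^{-3\zeta^2/2})$, where
$$\Gamma=\nu^2+\eta\nu+\eta^3\ \text{ in case (a)},\qquad\Gamma=\nu+\eta^3\ \text{ in case (b)}.$$

Indeed, $D=O_*(\nu)$ and $J=1+O(\nu)$. Within distance one of $\zeta$, the functions $H(s)$ and $sH(s)$ and their first two derivatives are $O(e^{-3\zeta^2/2})$. If we replace $(s,J,D)$ by $(\zeta,1,0)$, every term averages to zero over $a$ except the one containing $\eta^3F'$. This proves the claim in case (b). It also bounds the terms containing $\kappa$ in case (a).

For the remaining terms in case (a), we have $\vartheta=\tau=0$, $J=1$ and $D=\xi F'(a)+O(\xi^2)$. Since $F'$ is even, $\langle F'\sin a\rangle=0$, so the terms linear in $\xi$ vanish as well. What remains carries a factor $\min\{1,\xi^2\}=O_*(\nu^2)$. This proves the claim.

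By (8), we have $\varpi\le2C_0^{-1/2}\eta$ in case (a), and $\varpi\le4C_0^{-1/2}\eta^2$ in case (b). In both cases,
$$\Gamma\lesssim1,\qquad\varpi\Gamma\lesssim C_0^{-1/2}\,\eta\,(\nu^2+\eta^2).\tag{21}$$
This is the step that determines the required dimension.

**Step 5: integrating out the direction.** By (6) and (18), the density of $(p_1,\zeta,p_3)$ under $\sigma$ is
$$\phi(p_1)\phi_\varsigma(\zeta)\phi(p_3)+O(\varpi)\,e^{-(p_1^2+p_3^2)/8}.$$
Also $\chi=\chi_0+O_*(\varpi)$, where $\chi_0=b_1p_1+b_3p_3$.

Substitute these estimates and (19) into (20). The errors are integrable because $e^{-3\zeta^2/2}/\phi_\varsigma(\zeta)\lesssim e^{-\zeta^2/2}$. We obtain
$$\mathbb E[\overline\psi w\mid\mathcal F]=\frac{w_0\,\mathcal M}{\mathcal Z}+O(\varpi\Gamma+\lambda),\qquad\mathcal M=\mathbb E\int K(rp_1,\zeta,\chi_0)\,\mathrm d\zeta,\tag{22}$$
where $p_1,p_3$ are now independent standard Gaussians.

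For fixed $a,p_1,p_3$, change variables using $\mathrm ds=J\,\mathrm d\zeta$. The terms $\chi_0$ and $\chi_0^2-1$ then contribute exactly zero, because $\langle\sin a\rangle=\langle\cos a\rangle=0$. Therefore
$$\mathcal M=\eta\,\Phi(r,\vartheta)-\kappa\eta^3\langle F'\cos a\rangle+O(\kappa\eta^2\nu).$$

We have $-\langle F'\cos a\rangle=\delta_t/2+O(\delta^2)\ge c$. By Lemma 2, for sufficiently small $\kappa$,
$$\mathcal M\ge c\eta\nu^2+c\kappa\eta^3-C\kappa\eta^2\nu\ \ge\ c'\eta(\nu^2+\eta^2).\tag{23}$$

**Step 6: concluding.** Suppose first that $w_0\ge\frac12$. For large $C_0$, relations (21)–(23) give
$$\mathbb E[\Theta\mid\mathcal F]\ge c\eta^3-C\lambda.$$
By (8), $\eta^3\ge\eta^2/(2\sqrt T)$ and $\lambda\le4\lambda_0\eta^2/\sqrt T$. So the right-hand side is at least $\gamma$ for a suitable $c_\star$ and all sufficiently small $\lambda_0$.

Suppose instead that $w_0<\frac12$. Then (19) gives $\mathbb E[1-w\mid\mathcal F]\ge\frac14$. Since $\mathcal M\ge0$, relations (22) and (16) yield
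$$\mathbb E[\Theta\mid\mathcal F]\ge\frac1{4\lambda n}-C(\varpi+\lambda)\ge\gamma.$$
This proves (13) and the lemma. $\square$

## C Analysis for the accelerated sampler

### C.1 Proof of Theorem 2

**Preparation.** Fix $t$ and $x$. Write $h=h_t$ and $\sigma^2=1-\overline\alpha_t$. Let $V$ have the law of $(\sqrt{\overline\alpha_t}X_0-x)/\sigma$ given $X_t=x$. This law is $1$-strongly log-concave, and so is its tilt by $e^{\theta\cdot V}$ for any $\theta$.

Let $\mu(\theta)$ and $\Sigma(\theta)=\nabla\mu(\theta)$ be the mean and covariance of that tilt, with values $\mu_0,\Sigma_0$ at zero. Then $\sigma s_t^\star(x+\sigma\theta)=\mu(\theta)-\theta$.

Use the coordinates $(\sqrt{\alpha_t}\,x^+-x)/\sigma$ for the next state. Conditioning on $X_0$ shows that the true kernel is the law of $hV+\mathcal N(0,h(1-h)I)$. So the two kernels are the convolutions of $\mathcal N(0,\frac h2I)$ with
$$P'=\mathrm{law}\big(hV+\mathcal N(0,(\tfrac h2-h^2)I)\big),\qquad Q'=\mathrm{law}\big((1-h)\theta+h\mu(\theta)+h\sigma e\big).$$
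Here $\theta\sim\mathcal N(0,\frac h2I)$ and $e=(s_t-s_t^\star)(x+\sigma\theta)$.

**Step 1: approximating the sampler by a Gaussian.** Let $G(\theta)=\mu(\theta)-\mu_0-\Sigma_0\theta$. Lemma 1 gives $\|\nabla G(\theta)\|_{\mathrm F}\le2\|\theta\|$ and $\|\Delta G\|\le2\sqrt d$.

The Gaussian Poincaré inequality yields $\mathbb E\|G-\mathbb EG\|^2\le h^2d$. The heat equation yields $\|\mathbb EG\|\le h\sqrt d/2$. Hence
$$W_2^2\big(Q',\mathcal N(h\mu_0,\Sigma_Q)\big)\lesssim h^4d+h^2\sigma^2\,\mathbb E\|e\|^2,\qquad\Sigma_Q=\tfrac h2\big(I+h(\Sigma_0-I)\big)^2.$$

**Step 2: approximating the true kernel by a Gaussian.** Let $r=2h/(1-2h)\in[2h,4h]$. Let $\xi_u=uV+B_u$, where $B$ is an independent Brownian motion. Then $P'$ is the law of $(h/r)\xi_r$.

The law of $V$ given $\xi_u$ is $1$-strongly log-concave. Denote its mean, covariance and third central moment by $\mu_u,\Sigma_u,\mathsf T_u$. The stochastic localization equations (Eldan, 2013) state that, for a Brownian motion $W$,
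$$\mathrm d\xi_u=\mu_u\,\mathrm du+\mathrm dW_u,\qquad\mathrm d\mu_u=\Sigma_u\,\mathrm dW_u,\qquad\mathrm d\Sigma_u=\mathsf T_u\,\mathrm dW_u-\Sigma_u^2\,\mathrm du.$$
By Lemma 1, $\mathbb E\|\Sigma_u-\Sigma_0\|_{\mathrm F}^2\lesssim u\,d$ for $u\le1$. Moreover,
$$\xi_r=r\mu_0+\int_0^r\big(I+(r-u)\Sigma_u\big)\,\mathrm dW_u.$$
Replacing $\Sigma_u$ by $\Sigma_0$ and applying the Itô isometry gives
$$W_2^2\big(P',\mathcal N(h\mu_0,\Sigma_P)\big)\lesssim h^4d,\qquad\Sigma_P=(\tfrac h2-h^2)I+h^2\Sigma_0+\tfrac{h^2r}3\Sigma_0^2.$$

**Step 3: putting the pieces together.** The matrices $\Sigma_P$ and $\Sigma_Q$ commute, are both at least $\frac h4I$, and differ by $O(h^3)$ in operator norm. The squared Wasserstein distance between the two Gaussians is therefore $O(h^5d)$. By (5) and $h\sigma^2=\beta_t$,
$$\mathsf{KL}\big(P_t(\cdot|x)\|Q_t(\cdot|x)\big)\lesssim h^3d+\beta_t\,\mathbb E\|e\|^2.$$
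Average over $x\sim q_t$ and substitute into (2). $\square$

### C.2 Proof of Proposition 1

Take independent coordinates with density proportional to $\phi(x)(1+\delta\cos x)$, where $\delta$ is a small constant. The sampler acts on each coordinate separately. By additivity of KL divergence and Pinsker's inequality, it suffices to prove that, when $d=1$,
$$|\mathbb E\cos Y_1-\mathbb E\cos X_1|\gtrsim\omega,\qquad\omega:=c_1(\log T)/T.$$

Write $\rho_t=\sqrt{\overline\alpha_t}$ and $A_t(x)=1+\delta_t\cos(\rho_tx)$, where $\delta_t=\delta e^{-(1-\rho_t^2)/2}$. Let $f_t=(\log A_t)'$. Then $q_t\propto\phi A_t$.

**Step 1: the error of one step.** Write the next state as $\sqrt{\alpha_t}x+\beta_tf_t(x)/\sqrt{\alpha_t}+\xi$. Under the sampler,
$$\xi=\sqrt{\tfrac{\alpha_t\beta_t}2}Z_t+\sqrt{\tfrac{\beta_t}{2\alpha_t}}Z_t^++\tfrac{\beta_t}{\sqrt{\alpha_t}}\Big(f_t\big(x+\sqrt{\beta_t/2}\,Z_t\big)-f_t(x)\Big).$$
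Uniformly in $x$, and up to $O(\beta_t^{5/2})$, its first four moments are
$$\tfrac14\beta_t^2f_t''(x),\qquad\beta_t+\beta_t^2f_t'(x),\qquad0,\qquad3\beta_t^2.$$

By Tweedie's formulas, the true kernel has the same moments to this accuracy, except that its first moment is zero. Both kernels satisfy $\mathbb E|\xi|^5\lesssim\beta_t^{5/2}$. So, for $u$ with five bounded derivatives,
$$(Q_t-P_t)u(x)=\tfrac14\beta_t^2f_t''(x)\,u'(\sqrt{\alpha_t}x)+O(\beta_t^{5/2}).\tag{24}$$

**Step 2: summing the errors.** With $\varrho_t=\rho_t/\rho_1$ and $Z$ standard Gaussian, let
$$u_t(x)=\mathbb E[\cos X_1\mid X_t=x]=\frac{\mathbb E\big[(A_1\cos)(\varrho_tx+\sqrt{1-\varrho_t^2}\,Z)\big]}{A_t(x)}.$$
These functions have uniformly bounded derivatives up to order five. Furthermore,
$$u_t'(x)=-\varrho_te^{-(1-\varrho_t^2)/2}\sin(\varrho_tx)+O(\delta),\qquad f_t''(x)=\delta_t\rho_t^3\sin(\rho_tx)+O(\delta^2\rho_t^3).$$

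We have $q_t=(1+O(\delta))\phi$ and $\mathbb E[\sin(\rho_tZ)\sin(\varrho_tZ)]\gtrsim\rho_t^2$. Hence, with constants independent of $\delta$,
$$\mathbb E_{x\sim q_t}\big[f_t''(x)\,u_{t-1}'(\sqrt{\alpha_t}x)\big]\le-c\delta\rho_t^6+C\delta^2\rho_t^3.$$

By Theorem 2, each $Y_t$ is within $O(\log^{3/2}T/T)$ of $q_t$ in total variation. The initialization error is $O(\rho_T)$. Telescoping $\mathbb Eu_t(Y_t)$ and using (24) therefore gives
$$\mathbb E\cos Y_1-\mathbb E\cos X_1\le-c\delta\sum_{t\ge2}\beta_t^2\rho_t^6+C\delta^2\sum_{t\ge2}\beta_t^2\rho_t^3+o(\omega).$$

The second sum is at most $\omega\sum_t\beta_t\overline\alpha_t\le\omega$. For the first sum, note that the increasing phase of (3) has $\sum_t\beta_t\le2$. It is followed by at least $1/\omega$ steps with $\beta_t=\omega$ and $\rho_t\gtrsim1$. So the first sum is at least a constant times $\omega$. Taking $\delta$ small completes the proof. $\square$
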